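# Pointing consensus on rooted acyclic graphs can take exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control law of Trinh, Zelazo, Tran and Ahn steers the headings of $n$ planar agents to a common target from almost every initial condition when the graph is acyclic and has a single root. This paper determines how long that can take. If the initial headings are independent with densities bounded by a constant, any fixed accuracy is reached in time $O(2^n\log n)$ with any fixed confidence. We then construct unweighted graphs of bounded degree on which the time is at least $e^{cn}$. The lower bound holds whenever a bounded number of agents start in a fixed open set and the others start anywhere within $30^\circ$ of facing away from the target. The desired equilibrium attracts at rate at least one on every such graph, so the delay is not visible in the linearization.

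## I. INTRODUCTION

In pointing consensus, stationary agents such as cameras or antennas must turn their headings toward one point. Zhang, Ramazi and Cao [2] treated collinear agents. Trinh, Zelazo, Tran and Ahn [1] allowed arbitrary positions by giving the root its desired heading and every other agent some desired angles. They proved almost global convergence by induction along an acyclic graph. Later solutions estimate the target first [3], [4].

In suitable coordinates, the law of [1] is a network of identical Kuramoto oscillators. Delabays, Jacquod and Dörfler [5, Corollary 2.5] proved that acyclic networks of this kind synchronize exponentially fast from almost every initial state. With several leaders the asymptotic rate can be small, since their influences may nearly cancel. With the single root of [1] the rate is at least one, and every undesired equilibrium has an eigenvalue of at least one. The usual spectral measure of synchronization time [6] therefore suggests that the theorem of [1] can be improved to a polynomial time bound.

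In this paper we show that it cannot. Firstly, for independent initial headings with bounded densities, we bound the time by $2^{\text{depth}}$ times a logarithm. Secondly, we construct single-root graphs of bounded degree that need time $e^{cn}$ from every point of a box of initial headings whose side lengths do not shrink with $n$. For a sufficiently large constant density bound, the worst case is thus $2^{\Theta(n)}$. Finally, we show that the delay can occur when a linear array is switched from one target to another.

The closest earlier lower bound is that of Du et al. [7]. They designed a function on which gradient descent visits a chain of saddles for geometrically growing times, and we use the same outline. Here, however, the coupling is prescribed and only the graph can be chosen. Moreover, an agent is never attracted to its wrong heading faster than it is eventually repelled from it, whereas [7] relies on attraction being stronger. We obtain the growth from a time-reversal symmetry, similar in spirit to a spin echo [8], together with exact cancellations. Exponentially long transients have also been observed numerically in recurrent pulse-coupled networks [9], where they are chaotic.

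Section II formulates the problem. Section III proves the two bounds. Section IV gives the retargeting example, and Section V concludes.

### A. Notations and Preliminaries

The in-neighbor set of agent $i$ is $\mathcal N_i$. The matrix $\mathbf R(\alpha)$ is the rotation by $\alpha$, and $\mathbf P_{\mathbf b}=\mathbf I_2-\mathbf b\mathbf b^{\mathsf T}$. Angles are compared modulo $2\pi$. The signs $\sigma,\iota$ take the values $\pm1$.

An angle is *driven by the field* $h(t)\in\mathbb C$ if $\dot\theta=\operatorname{Im}(he^{-\mathrm i\theta})$. Its *contraction rate* is $\operatorname{Re}(he^{-\mathrm i\theta})$. The standard Riccati substitution $p=\cot(\theta/2)$ (cf. [10]) gives

$$\dot p=p\operatorname{Re}h+\tfrac12(1-p^2)\operatorname{Im}h.\tag{1}$$

Let $U(x)=2\arctan e^{-x}$, so that $e^{\mathrm iU(x)}=\tanh x+\mathrm i\operatorname{sech}x$. The functions $\pm U(dt)$ are driven by the constant field $d>0$. They travel from $\pi$ to $0$ on opposite sides of the circle.

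## II. PROBLEM FORMULATION

Agent $i$ has a fixed position $\mathbf p_i\in\mathbb R^2$ and a unit heading $\mathbf b_i$. Let $\mathbf b_i^*$ be the unit vector from $\mathbf p_i$ to the target $\mathbf p^*$. The law of [1] is

$$\dot{\mathbf b}_1=\mathbf P_{\mathbf b_1}\mathbf b_1^*,\qquad \dot{\mathbf b}_i=\mathbf P_{\mathbf b_i}\sum_{j\in\mathcal N_i}\mathbf R(\alpha_{ij}^*)\mathbf b_j\quad(i\ge2).$$

### A. The convergence time problem

**Assumption 2.1.** The graph is simple and unweighted, and $\emptyset\ne\mathcal N_i\subseteq\{1,\dots,i-1\}$ for all $i\ge2$.

**Assumption 2.2.** The set points are feasible, that is, $\mathbf b_i^*=\mathbf R(\alpha_{ij}^*)\mathbf b_j^*$ for all $j\in\mathcal N_i$.

Writing $\mathbf b_i=\mathbf R(\theta_i)\mathbf b_i^*$, we obtain

$$\dot\theta_1=-\sin\theta_1,\qquad \dot\theta_i=\sum_{j\in\mathcal N_i}\sin(\theta_j-\theta_i).\tag{2}$$

The Jacobian is triangular. At $\theta=0$ its eigenvalues are $-1$ and $-|\mathcal N_i|$. At any other equilibrium, the first nonzero angle equals $\pi$ and contributes an eigenvalue of at least $1$.

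Let $\mathcal T_\varepsilon$ be the first time after which $|\theta_i|\le\varepsilon$ holds for all $i$.

**Problem 2.1.** Under Assumptions 2.1–2.2, how large can $\mathcal T_\varepsilon$ be when the initial angles are independent with densities at most $B$?

Some such condition on the initial angles is needed, because $\mathcal T_\varepsilon$ is unbounded near an undesired equilibrium.

## III. MAIN RESULTS

### A. An upper bound

**Theorem 1.** *Let Assumptions 2.1–2.2 hold, and let a longest directed path have $\Lambda$ vertices. Suppose the initial angles are independent with densities at most $B$, and let $\varepsilon,\rho\in(0,\frac12)$. With probability at least $1-\rho$,*

$$\mathcal T_\varepsilon\le C\,2^{\Lambda}\log\frac{n(1+B)}{\varepsilon\rho},$$

*where $C$ is an absolute constant.*

*Proof.* Give agent 1 an in-neighbor frozen at $0$, of level $0$. The level of an agent is one more than the largest level of its in-neighbors. Put $\alpha=\varepsilon/(10\Lambda^2)$ and $s_0=0$.

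Condition on the initial angles of levels at most $m$, and suppose these agents satisfy $|\theta_j|\le m\alpha$ for $t\ge s_m$. Consider an agent of level $m+1$ and in-degree $d$. After time $s_m$ it cannot enter the arc $|\theta-\pi|\le(m+1)\alpha$. Inside that arc its contraction rate is at most $-d\cos(2\Lambda\alpha)$, while at all times the rate is at most $d$. Put

$$\Delta_m=\frac{s_m+\log(2\pi nB/\rho)}{\cos(2\Lambda\alpha)}.$$

If the agent is in the arc at time $s_m+\Delta_m$, its flow map at that time has derivative at least $(2\pi nB/\rho)^d\ge2\pi nB/\rho$. The flow map is a diffeomorphism of the circle, so this event has probability at most $\rho/n$.

For $(m+1)\alpha\le\theta\le\pi-(m+1)\alpha$ we have $\dot\theta\le-\min_\pm\sin(\theta\pm m\alpha)$, and symmetrically for negative $\theta$. An agent outside the arc therefore reaches $|\theta|\le(m+1)\alpha$ in time $O(\log(1/\alpha))$ and stays there.

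We may thus take $s_{m+1}=s_m+\Delta_m+O(\log(1/\alpha))$. Since $(1+\sec(2\Lambda\alpha))^\Lambda=O(2^\Lambda)$, a union bound over the agents finishes the proof. ∎

### B. The proposed network

We first describe a graph of *nodes* with positive integer edge weights. In-degrees are counted with weights. The graph depends on an integer $J\ge2$ and a large multiple $D$ of $6$. Put

$$d_k=\begin{cases}4D,&k\equiv0\pmod 3,\\5D,&\text{otherwise},\end{cases}\qquad r_k=\frac{d_{k+1}}{d_k}.$$

In the linearization of (2) at $0$, a node $x$ of in-degree $d$ has the *transfer function*

$$g_x(\lambda)=\frac{\sum_y n_{xy}\,g_y(\lambda)}{d-\lambda},$$

where the $n_{xy}$ are its incoming weights. This is its gain for the signal $e^{-\lambda t}$. We write $f\doteq g$ if $f$ and $g$ have the same value and derivative at $\lambda=1$.

A *relay* is a finite acyclic network with one external source and one output, all of whose in-degrees are at least $8D$. Its transfer function is computed with $g=1$ at the source.

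**Lemma 3.1.**

*(a) Let $G>1$ be rational. There is a relay whose transfer function $\Gamma$ satisfies $\Gamma(0)=1$ and $\Gamma(4D)=G$. Moreover, $\Gamma$ is a rational function of $\lambda/D$ over $\mathbb Q$ that does not depend on $D$.*

*(b) Suppose $Q(1)$ and $Q'(1)$ are rational, $Q(1)>1$, and $Q'(1)>Q(1)\log Q(1)$. Then some relay has transfer function $\doteq Q$.*

*Proof.* (a) Write $G=m'/m$ with positive integers $m,m'$. Take a path with in-degrees $4DN$, $N=m+1,\dots,m'$. At $\lambda=4D$ the product $\prod N/(N-1)$ telescopes to $G$.

(b) Identify a function with its value and derivative at $1$. A path of $m\ge0$ nodes of in-degree $N\ge8D$ has transfer function $f=(1-\lambda/N)^{-m}$. These points of $\mathbb Q^2$ approximate every point of the curve $\{(x,x\log x):x\ge1\}$. Hence $Q$ is interior to the convex hull of finitely many of them.

An output that listens to paths $f_i$ with weights $n_i$ has transfer function $\doteq Q$ exactly when

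$$\sum n_i(f_i-Q)\doteq-\lambda Q.\tag{3}$$

The additive group generated by all the $f-Q$ contains $\lambda/(N-\lambda)$ for every $N\ge8D$. The function $1/(N-\lambda)$ is the vector $(1/m,1/m^2)$ with $m=N-1$.

These vectors generate $\mathbb Q^2$. Indeed, their group contains $K\mathbb Z^2$ for some integer $K\ge1$. It then contains $Km(1/m,1/m^2)-(K,0)=(0,K/m)$ for all large $m$. So it contains $\{0\}\times\mathbb Q$, and then every $(1/m,0)$.

Multiplication by $\lambda$ is invertible on $\mathbb Q^2$, so (3) has an integer solution. Enlarge its list of paths until $Q$ is interior to their convex hull. There is then a relation $\sum c_i(f_i-Q)\doteq0$ with all $c_i$ positive integers. Adding a large multiple of it makes every $n_i$ at least $8D$. ∎

**Choice of the gains.** For a given $k$, put $\ell=\lambda/d_k$ and $r=r_k$. Let $(a_0,a_1,a_2)=(3,3,4)$ and $b_j=a_j-\ell$. For $\kappa=(\kappa_0,\kappa_1,\kappa_2)$ define

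$$Z_j=\frac{b_j(r+\ell^2)+\ell(r+1)}{b_j-1},\qquad
\mathcal M(\kappa)=\sum_j\frac{\kappa_j}{3(b_j+1)},\qquad
\mathcal K(\kappa)=-\ell+\sum_j\frac{\kappa_jZ_j}{3(b_j+1)}.$$

First choose $G$ so that

$$\mathcal K(G-1,-1,-1)=0\quad\text{at } r=1,\ \ell=\tfrac45.\tag{4}$$

All $Z_j$ are positive there, so $G>1$, and $G$ is rational. Take $\Gamma$ from Lemma 3.1(a). For each sign $\iota$, define $\kappa^\iota(\lambda)$ by

$$\kappa_0^\iota=\Gamma-1,\qquad\mathcal M(\kappa^\iota)=0,\qquad\mathcal K(\kappa^\iota)=\iota\ell.\tag{5}$$

This linear system is nonsingular at $\lambda=0$, where $Z_1=3r/2$ and $Z_2=4r/3$. Its solution is a rational function of $\lambda/D$ over $\mathbb Q$ that vanishes at $0$ and depends only on $\iota$ and $k\bmod3$. For $j=1,2$, let

$$Q^\iota_{k,j}=(1+\kappa_j^\iota)\prod_{l=k-J+1}^{k-1}(1-\lambda/d_l)^{-1}.$$

In the variable $\lambda/D$, the first two derivatives of $\log Q^\iota_{k,j}$ at $0$ are at least $(J-1)/25$ minus an absolute constant. Fix $J$ so that they are positive. For large $D$, the function $\log Q^\iota_{k,j}$ is then increasing and strictly convex on $0\le\lambda\le1$, and it vanishes at $0$. So Lemma 3.1(b) applies to $Q^\iota_{k,j}$.

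**The groups.** Start with two nodes $w^\pm_{-J}$. For $k>-J$, *group* $k$ contains two *waiting nodes* $w_k^\sigma$ and all relays whose source is one of them. For $k\ge1$ it also contains twelve *followers* $v_k^{\sigma\iota j}$, where $j\in\{0,1,2\}$. The edges are as follows.

1. The follower $v_k^{\sigma\iota j}$ listens to $w_k^\sigma$ with weight $a_jd_k$. It also listens to two copies of a relay, with weight $d_k/2$ each.
2. For $j=0$, the two copies have sources $w_{k-1}^\pm$ and transfer function $\Gamma$. For $j=1,2$, they have sources $w_{k-J}^\pm$ and transfer function $\doteq Q^\iota_{k,j}$.
3. For $k\ge1$, the node $w_{k+1}^\iota$ listens to the six followers $v_k^{\sigma\iota j}$, with weight $d_{k+1}/6$ each.
4. For $-J\le k\le0$, the node $w_{k+1}^\iota$ listens to $w_k^\pm$, with weight $d_{k+1}/2$ each.

The *sign* of $w_k^\sigma$, of $v_k^{\sigma\iota j}$, and of a relay node with source $w_k^\sigma$ is $\sigma$. We use the same relays whenever $k\bmod3$ agrees, so the group sizes and the weights are bounded.

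Normalize $g=1$ at $w_{-J}^\pm$, and put $\gamma_k=\prod_{l=1-J}^k(1-\lambda/d_l)^{-1}$. Induction on $k$ gives the following:

- $w_k^\pm$ has transfer function $\doteq\gamma_k$;
- the relays feeding $v_k^{\sigma\iota j}$ have outputs $\doteq(1+\kappa_j^\iota)\gamma_{k-1}$;
- $v_k^{\sigma\iota j}$ has transfer function $\doteq\gamma_k+\gamma_{k-1}\kappa_j^\iota/(b_j+1)$.

The induction closes because $\mathcal M(\kappa^\iota)=0$ makes the last expression average to $\gamma_k$ over $j$.

**Removing the weights.** Let $M$ be the largest weight. As usual, replace each node by $M$ *twin* agents with identical in-neighbors, an edge of weight $m$ becoming edges from the first $m$ twins of its source.

At the start of the graph, let each of the agents $2,\dots,2M+1$ listen to all earlier agents. These $2M$ agents serve as the twins of $w^\pm_{-J}$. Number the remaining agents group by group in topological order. The result is an infinite graph $\mathcal G$ of bounded in- and out-degree that satisfies Assumption 2.1.

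### C. Analysis

Constants in $O(\cdot)$ may depend on $\mathcal G$, but not on the group index or the starting time.

**Lemma 3.2.** *Let $\theta$ be driven by $h$ on an interval beginning at $s_0$, with $|h|\le C_0$. Let $\tilde\theta$ be a reference angle with*

$$|\dot{\tilde\theta}-\operatorname{Im}(he^{-\mathrm i\tilde\theta})|\le W,\qquad|\theta(s_0)-\tilde\theta(s_0)|\le W(s_0).$$

*Suppose that for some $\nu'>\nu\ge0$ and all $s\le t$,*

$$\int_s^t\operatorname{Re}(he^{-\mathrm i\tilde\theta})\ge\nu'(t-s)-C_0,\qquad W(s)\le C_0e^{\nu(t-s)}W(t).$$

*If $\sup W$ is small enough, then $|\theta-\tilde\theta|\le CW$. The threshold and $C$ depend only on $C_0$ and $\nu'-\nu$. The same holds with time reversed.*

*Proof.* The error $z$ satisfies $\dot z=-(\operatorname{Re}(he^{-\mathrm i\tilde\theta})+O(C_0|z|))z+O(W)$. While the term $O(C_0|z|)$ is below $(\nu'-\nu)/2$, variation of constants gives $|z|\le CW$. For small $\sup W$, this keeps the term below that threshold. ∎

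We call $\dot{\tilde\theta}-\operatorname{Im}(he^{-\mathrm i\tilde\theta})$ the *residual* of the reference.

**Lemma 3.3.** *Fix $k$ and put $d=d_k$.*

*(a) Hold the earlier groups at $0$. Then the nodes $x$ of group $k$ with sign $\sigma$ have a solution $\sigma X_x(u)$, in which $X_x(u)=U(du)$ for waiting nodes and followers. It satisfies*

$$\pi-X_x=O(e^{du})\quad(u\le0),\qquad X_x=2\hat g_xe^{-du}+O(e^{-7Du})\quad(u\ge-1),$$

*and the second expansion may be differentiated. Here $\hat g_x=1$ for waiting nodes and followers. For a relay node, $\hat g_x$ is its transfer function from the source at $\lambda=d$.*

*(b) Let $F_b(y)=(by-1)/(b^2-1)$ for $b\neq\pm1$, and let $y=\tanh(d(t-t'))$. Then $f=e^{-\lambda t}F_{a-\ell}(y)$ solves*

$$\dot f=-d(a+y)f+dy\,e^{-\lambda t}.$$

*(c) For $|\ell|<r$, let $I(\ell)=\int_{\mathbb R}e^{-\ell x}\operatorname{sech}^rx\,dx$. With $y=\tanh x$,*

$$\int_{\mathbb R}ryF_b(y)\,e^{-\ell x}\operatorname{sech}^rx\,dx=I(\ell)\,\frac{b(r+\ell^2)+\ell(r+1)}{(r+1)(b^2-1)}.$$

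*For $b=-\ell$, the right side equals $-\ell I(\ell)/(r+1)$.*

*Proof.* (a) A follower that coincides with its waiting node feels only the remaining field $d$, so it moves in the same way.

For relay nodes, proceed in topological order. The field has positive imaginary part, so $[0,\pi]$ is invariant. Take a limit of the solutions that start at $\pi$ at times tending to $-\infty$. At early times $\pi$ attracts at a rate close to the in-degree, which is at least $8D>d$. This gives the first estimate. By (1), the quantity $p>0$ eventually grows past $1$, and then $X_x\to0$. Linearizing at $0$ gives the expansion, and the differential equation gives its derivative.

(b) This is the identity $(1-y^2)F_b'+(b+y)F_b=y$.

(c) We have $(\operatorname{sech}^r)'=-ry\operatorname{sech}^r$. Integrating by parts against the weight $e^{-\ell x}\operatorname{sech}^rx$ shows that $ry$ has integral $-\ell I$ and $ry^2$ has integral $(r+\ell^2)I/(r+1)$. ∎

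**The signal of the root.** We start $\theta_1$ and $\theta_2$ at small positive values, and shift time so that $\tan(\theta_1/2)=e^{-t}/2$. The initial time $T_0$ is then large, and

$$\theta_2=(t+c_0)e^{-t}+O(t^3e^{-3t})$$

for a constant $c_0$. Our initial data will have $|c_0|<1$. Define

$$\mathcal L[f](t)=\big((t+c_0)f(1)-f'(1)\big)e^{-t}=-\partial_\lambda\big(f(\lambda)e^{-\lambda t-c_0(\lambda-1)}\big)\Big|_{\lambda=1}.$$

The functions $L_x=\mathcal L[g_x]$ solve the linearization of (2) at $0$. In groups up to $k$ they are $O(2^kte^{-t})$.

The angle $\theta_x$ of a node means the angle of its first twin. Lemmas 3.4–3.6 use the following property of the in-neighbors of the nodes being estimated:

$$\text{twins differ by at most }e^{-2t}.\tag{6}$$

It is established in Lemma 3.7. Its contribution to a residual is smaller than every error bound below.

**The induction hypothesis.** Group $k$ will leave $\pi$ near a time $T_k$. Put

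$$S_k=\tfrac12(T_{k-1}+T_k),\qquad\eta_k=e^{-P_kT_k},\qquad P_k=0.32,\ 0.54,\ 0.30\ \text{ for }k\equiv0,1,2\pmod3.$$

For a large constant $A\ge4$, put $W_0(t)=Ae^{-1.9t}$ and

$$W_k(t)=e^{-S_k/4-3.9D(t-S_k)}+A^{k+1}e^{-1.9t}\qquad(k\ge1).$$

Hypothesis $\mathrm H_k$ consists of four statements.

- **(H1)** The node $w_k^\sigma$ passes through $\sigma\pi/2$ at a time $t_k^\sigma$, and $T_k=(t_k^++t_k^-)/2$. Moreover, $|t_k^+-t_k^-|\le\eta_k$ and $|d_k(T_k-T_{k-1})-T_{k-1}|\le T_{k-1}/D$.
- **(H2)** For $t\ge T_{k-1}$, nodes of groups below $k-1$ satisfy $|\theta_x-L_x|\le W_{k-1}$. For the same times, nodes of group $k-1$ satisfy $|\theta_x-\sigma X_x(t-t_{k-1}^\sigma)-L_x|\le AW_{k-1}$, with $X_x$ omitted if $k=1$. For $t\ge S_k$, all nodes of groups below $k$ satisfy $|\theta_x-L_x|\le W_k$.
- **(H3)** At time $T_{k-1}$, the followers of group $k$ and the nodes $w_{k+1}^\pm$ are within $T_{k-1}\eta_{k-1}$ of $\pi$.
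- **(H4)** At time $S_k$, the nodes of groups $k,\dots,k+J$ are within $e^{-S_k/4}$ of $\pi$. Throughout $[T_0,S_k]$, all agents of groups $k,k+1,\dots$ are within $\pi/6$ of $\pi$.

In the next three lemmas, assume $\mathrm H_1,\dots,\mathrm H_k$ and write

$$T=T_k,\quad\tau=T_k-T_{k-1},\quad\eta=\eta_k,\quad d=d_k,\quad d^\pm=d_{k\pm1},\quad r=r_k.$$

By (H1),

$$T_k\ge\big(1+\tfrac1{6D}\big)^kT_0.\tag{7}$$

Thus $k=O(\log T)$, and factors such as $A^k$ are polynomial in $T$. Also, consecutive $T_l$ have ratio $1+O(1/D)$.

We say that a quantity has *exponent* $\alpha$ if it equals $e^{-(\alpha+o(1))T}$. For example, $e^{-d\tau}$ has exponent $1$. We choose first $D$, then $A$, and then $T_0$ large. This makes each $o(1)$ below smaller than $10^{-3}$, uniformly in $k$. Every comparison of exponents has a margin of at least $10^{-2}$.

**Lemma 3.4.** *For $t\ge S_k$, every node of group $k$ satisfies*

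$$|\theta_x-\sigma X_x(t-t_k^\sigma)-L_x|\le C_1W_k,$$

*where $C_1$ does not depend on $A$.*

*Proof.* Take the nodes in topological order, with reference $\sigma X_x(t-t_k^\sigma)+L_x$. The first summand solves the nonlinear equations and the second solves their linearization at $0$. By (H2), the residual is

$$O\big(W_k+L^2+L\min(1,e^{-d(t-T)})\big),\qquad L=2^kte^{-t}.$$

This is $O(W_k)$, because $A\ge4$, $d>3.9D$, and $W_k$ has exponent at most $0.74$ on $[S_k,T]$.

For $w_k^\sigma$, the error at $t_k^\sigma$ is $O(L)$, and the contraction rate is $d\tanh(d(t-t_k^\sigma))$ up to a small error. Apply Lemma 3.2 forward and backward from $t_k^\sigma$.

For the other nodes, (H4) gives error $O(W_k)$ at $S_k$. Their contraction rate is at least $7D$ outside an interval of bounded length. Apply Lemma 3.2 forward. ∎

We take $A\ge C_1$. The next lemma is the central step.

**Lemma 3.5.** *Statement (H1) holds for $k+1$. The nodes $w_{k+1}^\pm$ are within $O(\eta)$ of $\pi$ on $[S_k,T]$, and within $e^{-0.29T}$ of $\pi$ on $[T,S_{k+1}]$.*

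*Proof.* **Step 1: error scales.** Put $s=t-T_{k-1}\ge0$. Let $\chi=1$ if $k\equiv1\pmod 3$, and $\chi=0$ otherwise. Thus $\chi=1$ is the only case in which $d^-<d^+$. Define

$$Y=2^kte^{-t}+\chi\eta_{k-1}e^{-4Ds},\qquad R=T_{k-1}\eta_{k-1}e^{-(d^+-1)\min(s,\tau)}.$$

We will compute terms of size $Y$ and discard terms of size $R$. The relevant exponents are:

| $k\bmod3$ | $R(T)$ | $W_{k-1}(T)$, at least | $1+P_{k+1}$ | $1+2P_k$ |
|---|---|---|---|---|
| 0 | 1.55 | 1.61 | 1.54 | 1.64 |
| 1 | 1.32 | 1.51 | 1.30 | 2.08 |
| 2 | 1.34 | 1.42 | 1.32 | 1.60 |

For all $s\ge0$,

$$W_{k-1}+Y^2+Ye^{-d^-s}+e^{-2d^-s-d|t-T|}=O(R).\tag{8}$$

To check this, split $Y$ into its two summands. The terms containing $\eta_{k-1}$ decay at a rate above $d^+$. Each other term is exponential on $[T_{k-1},T]$, up to polynomial factors, and decreases afterwards. So it suffices to compare at the two endpoints. At $T_{k-1}$ these terms have exponent at least $0.64>P_{k-1}$. At $T$, the table covers $W_{k-1}$, and the others have exponent at least $1.6$.

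**Step 2: the inputs of group $k$.** These inputs come in pairs $x^\pm$ of opposite signs, with equal weights and the same $X_x$ and $L_x$. Let $m$ be the mean of $e^{\mathrm i\theta}$ over such a pair. By (H2), Lemma 3.3(a) and (8),

$$\operatorname{Re}m=1+O(e^{-2d^-s}+R),\qquad\operatorname{Im}m=L_x+\chi\beta\hat g_xe^{-4Dt}+O(R).$$

Here $\beta=e^{4Dt_{k-1}^+}-e^{4Dt_{k-1}^-}$, with $\beta=0$ if $k=1$, and we set $\hat g_x=0$ for groups below $k-1$. When $\chi=0$, the whole difference of the two profiles is $O(\eta_{k-1}e^{-d^-s})=O(R)$. When $\chi=1$, the part not displayed is $O(\eta_{k-1}e^{-7Ds})=O(R)$.

Fix $\iota$. For a function $f(\lambda,\kappa)$, write

$$\langle f\rangle=\mathcal L\big[\gamma_{k-1}f(\lambda,\kappa^\iota(\lambda))\big]+\chi\beta e^{-4Dt}f\big(4D,(G-1,-1,-1)\big).$$

Averaged over the inputs of $w_k^\sigma$, we then have $\operatorname{Im}m=\langle1\rangle+O(R)$. For the relay pair feeding $v_k^{\sigma\iota j}$, we have $\operatorname{Im}m=\langle1+\kappa_j\rangle+O(R)$.

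**Step 3: group $k$ to accuracy $R$.** Put $y_\sigma=\tanh(d(t-\hat t^\sigma))$, and take the references

$$\tilde w^\sigma=\sigma U(d(t-\hat t^\sigma))+\langle F_{-\ell}(y_\sigma)\rangle,\qquad
\tilde v^{\sigma j}=\tilde w^\sigma+\langle\kappa_jF_{b_j}(y_\sigma)\rangle.$$

The bracketed terms are $O(Y)$. We can therefore choose $\hat t^\sigma=t_k^\sigma+O(Y(T))$ so that $\tilde w^\sigma(t_k^\sigma)=\sigma\pi/2$.

By Lemma 3.3(b), with $a=0$ and $a=a_j$, the first-order terms in the residuals cancel. What remains is

$$O\big(R+Y^2+e^{-2d^-s}(e^{-d|t-T|}+Y)\big)=O(R).$$

Apply Lemma 3.2 to $w_k^\sigma$ in both directions from $t_k^\sigma$. The term $O(e^{-2d^-s})$ in its contraction rate has bounded integral. Then apply the lemma to the followers, forward from $T_{k-1}$. Their initial errors are $O(R)$ by (H3), and their contraction rates are at least $7D>d^+$. Hence all these nodes are within $O(R)$ of their references.

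**Step 4: the echo.** Put $u=t-(\hat t^++\hat t^-)/2$ and $y=\tanh(du)$. The origin of $u$ differs from $T$ by $O(Y(T))$, which affects none of the bounds. Define

$$\bar h=\frac{d^+}2\sum_\sigma e^{\mathrm i\sigma U(d(t-\hat t^\sigma))},\qquad
\xi=\Big\langle F_{-\ell}(y)+\frac13\sum_j\kappa_jF_{b_j}(y)\Big\rangle.$$

The times $\hat t^\pm$ are symmetric about $u=0$ and differ by $O(\eta)$. Expanding in this difference, the field $h$ of $w_{k+1}^\iota$ satisfies

$$\begin{aligned}
\operatorname{Re}\bar h&=d^+y+O(\eta^2\operatorname{sech}du),&\operatorname{Re}(h-\bar h)&=O(\eta Y+R),\\
\operatorname{Im}\bar h&=O(\eta\operatorname{sech}du),&\operatorname{Im}(h-\bar h)&=d^+y\xi+O(\eta^2Y+R).
\end{aligned}\tag{9}$$

The formula for $e^{\mathrm iU}$ shows that $\bar h(-u)=-\bar h(u)$ exactly. By uniqueness of solutions, **every angle driven by $\bar h$ is an even function of $u$.**

Let $\bar p$ solve (1) with field $\bar h$ and $\bar p=0$ at $u=-3\tau$. For $u\le0$ we have $\operatorname{Re}\bar h\le0$, so $\bar p=O(\eta e^{du})$. Evenness gives $\bar p=O(\eta e^{-d|u|})$ for all $|u|\le3\tau$, although $\pi$ is repelling for $u>0$.

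Let $p=\cot(\theta/2)$ for the node $w_{k+1}^\iota$, and put $z=p-\bar p$. For $-\tau\le u\le3\tau$, as long as $|z|\le2$, equations (1) and (9) give

$$\dot z=(d^+y+\omega)z+\tfrac12d^+y\xi+O(\eta^2Y+R),\qquad
\omega=O\big((\eta^2+\eta|z|)\operatorname{sech}du+Y+R\big).$$

The initial value is $O(R)$ by (H3), and $\int|\omega|\le1$. Put $\Phi=\cosh^r(du)$, so that $\dot\Phi=d^+y\Phi$. On $u\le0$, both $Y$ and $R$ decay at rates at most $d^+-1$. Variation of constants therefore gives

$$z=O(Y+R)\quad(u\le0),\qquad z=O(Y(T)\Phi)\quad(u\ge0).$$

Now treat $\omega z$ as a forcing term. For $u\le0$ it is $O(\eta^2Y+R)$ by (8). For $u\ge0$ we have $|z|=O((Y(T)\Phi)^{3/4})$, and $3r/4<1$. Hence the integral of $|\omega|$ over $u\ge0$ is $O(\eta^2+Y(T)^{3/4})$. Integrating $(z/\Phi)'$, we obtain for $u\ge0$

$$\frac z\Phi=E^\iota+O\Big(\big(\eta^2+Y(T)^{3/4}+e^{-d^+u}\big)Y(T)+R(T)\Big),\qquad
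E^\iota=\int_{\mathbb R}\frac{d^+y\xi}{2\Phi}\,du.\tag{10}$$

Extending the integral to $-\infty$ costs $O(R(T))$, and extending it to $+\infty$ costs $O(Y(T)e^{-d^+u})$.

**Step 5: the departure times.** By Lemma 3.3(c),

$$E^\iota=\frac{\langle I(\ell)\,\mathcal K(\kappa)\rangle|_{u=0}}{2(r+1)}.$$

The term containing $\beta$ vanishes by (4). By (5), what remains is

$$E^\iota=\iota E,\qquad E=\frac{\mathcal L[\gamma_{k-1}\,\ell I(\ell)]\big|_{u=0}}{2(r+1)}.$$

The logarithmic derivative of $\gamma_{k-1}\ell I(\ell)$ at $\lambda=1$ is $O(k)=O(\log T)$. Hence $e^{-T}\le E\le T^{O(1)}e^{-T}$.

Put $u_*=\log(1/E)/d^+$, which is less than $2\tau$. By (10), $p$ reaches $\iota$ at a time $u=u_*+O(1)$, before $|z|$ reaches $2$. At that time $\bar p=O(E^{4/5})$, so

$$E\Phi(u)=1+O(\zeta),\qquad\zeta=T^{O(1)}\big(\eta^2+e^{-3T/4}+e^TR(T)\big).$$

Both $E$ and $\Phi$ are the same for the two values of $\iota$. The two crossing times therefore differ by $O(\zeta)$. By the table, $\zeta$ has exponent at least $P_{k+1}+0.01$. Also $d^+(T_{k+1}-T)=T+O(\log T)$. This proves (H1) for $k+1$.

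Finally, $Y+R$ has exponent at least $0.72$ on $[S_k,T]$, so $p=O(\eta)$ there. On $[T,S_{k+1}]$ we have $p=O(\eta+Y(T)\Phi)$, which has exponent at least $0.30$. ∎

**Lemma 3.6.** *Statements (H2)–(H4) hold for $k+1$.*

*Proof.* At $S_{k+1}$, the profiles $X_x$ of group $k$ have exponent at least $0.4$, and they decay at rate $d>3.9D$. The first summand of $W_k$ has exponent greater than $1$ there. So (H2) follows from Lemma 3.4 and $A\ge C_1$.

Take the nodes of groups $k+1,\dots,k+J$ other than $w_{k+1}^\pm$ in topological order, with reference $\pi$ on $[S_k,S_{k+1}]$. Only the followers listen to groups up to $k$, and they do so through pairs. By Lemma 3.4 and (H2), these pairs have $\operatorname{Im}m=O(\eta+W_k)$. All contraction rates exceed $3.95D$, where for followers we use $a_j\ge3$.

Lemmas 3.2 and 3.5 now bound the errors by $O(W_k+\eta)$ up to time $T$, and by $O(e^{-0.29T})$ afterwards. Since $W_k(T)$ has exponent at least $0.64$, this proves (H3), and (H4) for these groups.

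Agents in later groups listen only to groups above $k$. At either end of the arc $|\theta-\pi|\le\pi/6$ their velocity does not point outward, so they stay in the arc.

It remains to treat group $k+J+1$. Suppose an agent is at distance $\delta$ from $\pi$ and its in-neighbors are within $\delta'\le\delta$ of $\pi$. Then $\dot\delta\le-3D(\delta-\delta')$. Proceeding through the group gives $\delta=O(e^{-0.29T}+e^{-2D(t-S_k)})$. At $S_{k+1}$ the second term has exponent at least $0.4$. This completes (H4). ∎

**Lemma 3.7.** *Put $l_0=J+6D$, and suppose the twins in groups $1-J,\dots,l_0$ initially differ by less than $e^{-6T_0}$. Then (6) holds wherever it is used above.*

*Proof.* If two twins have difference $\Delta$ and contraction rates $\mu,\mu'$, then

$$\frac{d}{dt}\log|\sin(\Delta/2)|=-\frac{\mu+\mu'}2.$$

Consider group $l$. For $l>J+1$, property (6) is needed only from time $S_{l-J}$ on. Before that time, the twins and their in-neighbors lie in the arc of (H4), so $\mu,\mu'\ge2D$.

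At later times, and at all times if $l\le J+1$, the estimates for the first twin give $\mu\ge2D$, with two exceptions:

- for a relay node, an interval of bounded length;
- for $w_l^\sigma$, the interval $[T_{l-1}-O(1),T_l+O(1)]$, which has length at most $0.3T_{l-1}/D$ and on which $\mu\ge-5D$.

While (6) holds, $|\mu-\mu'|\le1$. Therefore

$$|\Delta(t)|\le C|\Delta(T_0)|\,e^{-D(t-T_0)+3t}.$$

For $l\le l_0$, the right side is $O(e^{-3t})$ for all $t\ge T_0$. For $l>l_0$, inequality (7) gives $S_{l-J}\ge2T_0$, and the right side is $O(e^{-3t})$ from that time on. So (6) persists.

There is no circularity. The estimate of a node uses (6) only for its in-neighbors, and then yields (6) for the node itself. ∎

We can now state the lower bound. Time is again counted from $0$.

**Theorem 2.** *There are an infinite graph $\mathcal G$ of bounded in- and out-degree satisfying Assumption 2.1, an integer $n_0$, a nonempty open set $\mathcal O\subset(\mathbb R/2\pi\mathbb Z)^{n_0}$ and a constant $c>0$ with the following property. Let $n>n_0$, and run (2) on the first $n$ vertices of $\mathcal G$. If*

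$$(\theta_1(0),\dots,\theta_{n_0}(0))\in\mathcal O\quad\text{and}\quad|\theta_i(0)-\pi|\le\pi/6\ \text{ for }n_0<i\le n,$$

*then $|\theta_n(t)-\pi|\le\pi/6$ for all $0\le t\le e^{cn}$.*

*Proof.* Let the first $n_0$ agents end with group $l_0$. Agents beyond $n$ do not influence the others, so we may include them and start them at $\pi$. We work in the shifted time and construct data satisfying $\mathrm H_1$.

At time $T_0$, start agent 1 at $2\arctan(e^{-T_0}/2)$ and agents $2,\dots,2M+1$ at $T_0e^{-T_0}$. Then $c_0=O(T_0^3e^{-2T_0})$. Start the twins of each node $x$ in groups $1-J,\dots,0$ at $L_x(T_0)$. From agent 3 on, all these agents have in-degree at least $2$. Lemma 3.2 therefore gives $|\theta_x-L_x|=O(e^{-1.9t})$, which is (H2) for large $A$.

Put $T_1=(1+1/d_1)T_0$. Choose the initial angle of $w_1^\sigma$ by integrating backward from $\sigma\pi/2$ at time $T_1$. Start all other nodes of groups $1,\dots,l_0$ at $\pi$, and give twins equal angles. Then (H1) and (H3) hold.

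Apply Lemma 3.2 backward to $w_1^\sigma$, with reference $\sigma U(d_1(t-T_1))$ and residual $O(te^{-t})$. It shows that $w_1^\sigma$ is within $e^{-0.49T_0}$ of $\pi$ on $[T_0,S_1]$. Applied forward with reference $\pi$, the lemma gives the same bound, up to a constant, for groups $1,\dots,J+1$. Later groups stay in the arc as in Lemma 3.6. Thus (H4) holds.

The argument for (H2) needs only $|c_0|<1$ and initial errors below $e^{-2T_0}$. The other requirements on the first $n_0$ agents, including that of Lemma 3.7, hold strictly and concern a bounded time interval. The quantities $T_0$, $c_0$ and $t_1^\pm$ depend continuously on the initial data. So all requirements hold on an open set $\mathcal O$.

By Lemmas 3.4–3.7, $\mathrm H_k$ holds for every $k$. Agent $n$ lies in a group $K>l_0$ with $K=\Omega(n)$. By (H4) and (7), it remains in the arc for a time

$$S_K-T_0\ge\Big(\big(1+\tfrac1{6D}\big)^{K-1}-1\Big)T_0\ge e^{cn}.\qquad∎$$

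### D. Discussions

**The answer to Problem 2.1.** The set in Theorem 2 contains a product of arcs whose lengths are bounded below independently of $n$. The uniform distribution on this product has independent coordinates with densities at most an absolute constant $B_0$. For fixed $B\ge B_0$ and $\varepsilon<1/2$, Theorems 1 and 2 show that the largest median of $\mathcal T_\varepsilon$, over admissible graphs and distributions, is $2^{\Theta(n)}$.

**Uniformly random headings.** Let the initial headings be independent and uniform on the whole circle. For $n_0<m\le n$, the first $m$ agents satisfy the hypothesis of Theorem 2 with probability $\Omega(6^{-m})$. Hence there are constants $c',C>0$ such that, on the first $n$ vertices of $\mathcal G$,

$$\Pr(\mathcal T_\varepsilon\ge t)\ge c't^{-C}\qquad(1\le t\le e^{cn}).$$

In particular, every sufficiently high fixed moment of $\mathcal T_\varepsilon$ grows exponentially in $n$.

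**The role of the two in-degrees.** A pair that leaves at time $T$ pushes the next pair off $\pi$ by about $\pm e^{-T}$. The next pair then waits for about $T/d^+$, so the times grow geometrically. For this to continue, the two members of each pair must leave more and more nearly together.

In Lemma 3.5, the precision $P_{k+1}$ can approach $P_{k-1}+r_k-1$. Equal in-degrees would leave no margin. Over one period of the pattern $4D,5D,5D$, the increments $r_k-1$ add up to $\frac14+0-\frac15>0$. The price is the slowly decaying signal of the pair with in-degree $4D$, which condition (4) cancels.

## IV. A RETARGETING EXAMPLE

Let the old target be $\mathbf q=[-1,0]^{\mathsf T}$ and the new target be $\mathbf p^*=[1,0]^{\mathsf T}$. Place agent $i$ at $[0,s_i]^{\mathsf T}$. If every agent points at $\mathbf q$ when the set points for $\mathbf p^*$ arrive, then

$$\theta_i(0)=\pi+2\arctan s_i.$$

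Choose distinct $s_1,\dots,s_{n_0}$ so that these angles lie in $\mathcal O$. Put the other agents at any distinct points with $|s_i|\le\tan(\pi/12)$. The array then occupies a segment of bounded length, the set points are feasible, and the agents start in exact pointing consensus. By Theorem 2, on the graph $\mathcal G$ agent $n$ still faces away from the new target at time $e^{cn}$.

The constants in the construction are very large and have not been optimized. No simulation was carried out.

## V. CONCLUSIONS

For acyclic graphs with a single root, the almost global convergence theorem of [1] admits an exponential time bound when the initial headings are independent with bounded densities. It admits no subexponential bound valid for all such distributions, even on graphs of bounded degree.

Two questions remain open. For headings uniform on the whole circle we proved a power-law lower bound on the tail, but not an exponential median. We also do not know whether simple graphs such as directed paths admit a polynomial bound.
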